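# THE NUMBER OF OBSERVATIONS NEEDED TO CHECK THE VALUE OF THE STOCHASTIC SOLUTION

Claude

*Autonomous unpublished manuscript*

A stochastic program promises a gain over the expected value solution, but the promise rests on a model that may be wrong. We determine how many observations are needed to check it. We consider two-stage programs with $n$ first period variables, $k$ of them integer, whose cost is convex and 1-Lipschitz in a norm in which the first period region has diameter at most 1. In the worst case, solving such a program to accuracy $\varepsilon$ takes order $n/\varepsilon^2$ observations. We show that order $\sqrt{(k+1)n}/\varepsilon^2$ observations are necessary and sufficient to accept a correct model and reject one that misstates the gain by $\varepsilon$. With continuous variables, conditional sampling and Lipschitz cost-to-go functions, a multistage policy can be checked to accuracy $\varepsilon$ per stage with $O(\sqrt n/\varepsilon^2)$ draws, for any number of stages. We also find the cost of testing, without a model, whether the gain is zero.

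*Key words:* Stochastic Programming, Value of the Stochastic Solution, Sample Complexity, Validation.

## 1. Introduction

Birge [2] introduced the value of the stochastic solution (VSS) to decide whether a stochastic program is worth solving, and he bounded it with subproblems formed from pairs and larger groups of scenarios. The approach supposes that learning this value is cheaper than finding the solution. This paper determines when that is so, with cost measured by the number of scenarios observed. Throughout, costs are convex and Lipschitz, normalized as in Assumption 2.1.

Group bounds have since been developed extensively [12]. Their sampled form is the standard confidence bound on an optimality gap, due to Mak, Morton and Wood [13]. On a simple example with $n$ variables, this bound needs order $n/\varepsilon^2$ scenarios to reach accuracy $\varepsilon$. That many suffice to solve the program; see [5, 18] for bounds of this kind. Higle and Sen [11] and Shapiro and Homem-de-Mello [17] test optimality conditions instead, with guarantees for large samples in fixed dimension. Recent work treats suboptimality after a shift in distribution [21] and certification in optimal stopping [22].

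Smaller samples are known to suffice for special problems. A distribution on $n$ points can be compared with a known one using order $\sqrt n/\varepsilon^2$ observations [6, 15], and with an unknown one using order $n^{2/3}/\varepsilon^{4/3}+\sqrt n/\varepsilon^2$ [3]. Goldwasser, Rothblum, Shafer and Yehudayoff [10] asked when verifying a learned decision is cheaper than learning it. They found one class with a quadratic saving and another with essentially none. Mutreja and Shafer [14] proved a general square root lower bound and attained it for unions of intervals.

Our main result, Theorem 4.6, shows that the quadratic saving holds for every convex Lipschitz program, and determines how integer variables erode it. A model of the uncertainty can be checked with order $\sqrt{(k+1)n}/\varepsilon^2$ observations when $k$ variables are integer, and this is optimal even for linear recourse with random right-hand sides. The bound depends neither on the norm nor on the size of the second period problem. A correct model is accepted, and a model that misstates VSS or recommends a poor decision is rejected. Theorem 4.8 extends the continuous case to multistage programs with conditional sampling, where the general sampling bounds for solving in [18, 20] are exponential in the horizon or the accuracy.

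We begin with the case in which there is no model. Deciding whether VSS is zero is then, in general, as expensive as solving. Pairs of scenarios nevertheless decide it with $O(n^{2/3}/\varepsilon^{4/3}+\sqrt n/\varepsilon^2)$ observations, which is optimal, when the variables are continuous, the cost is almost surely differentiable at the expected value solution, and no first period inequality binds there.

## 2. The stochastic program with recourse

The cost of a first period decision $x$ in the linear program with fixed recourse is

$$\phi(x,\xi)=c_1x+\operatorname{Min}[c_2x_2\mid A_2x_2=\xi+B_1x,\ x_2\ge0].\tag{1}$$

A decision is *feasible* if it lies in $X\subset\mathbf R^n$ and its first $k$ components are integers. The random vector $\xi$ has an unknown distribution $P$ on a known set $\Xi$. All functions of $\xi$ are taken to be measurable. Our lower bounds use programs of the form (1). Our upper bounds use only the following.

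**Assumption 2.1.** *$X$ is compact and convex, and has diameter at most 1 in some known norm. On an open convex set containing $X$, every $\phi(\cdot,\xi)$, $\xi\in\Xi$, is finite, convex and 1-Lipschitz in that norm.*

For (1) with $X$ a polytope and finite complete recourse, this is a choice of the unit of cost.

We are given an optimal solution $\bar x$ of the expected value problem, in which $\xi$ is replaced by its mean. Put $\Delta(x,\xi)=\phi(x,\xi)-\phi(\bar x,\xi)$. The value of the stochastic solution is

$$\mathrm{VSS}(P)=-\operatorname*{Min}_{x\ \mathrm{feasible}}\mathbf E\,\Delta(x,\xi).\tag{2}$$

The upper bounds hold for any feasible $\bar x$.

An *observation* is an independent draw from $P$. A test *separates* one set of distributions from another if it accepts each member of the first, and rejects each member of the second, with probability at least 0.9. The letters $c$ and $C$ and the $O$ and $\Omega$ symbols involve only absolute constants. We take $0<\varepsilon\le1$, and in lower bounds $\varepsilon\le c$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

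## 3. The relation between testing and solving

The functions $\Delta(x,\cdot)$, $x\in X$, can be covered to uniform accuracy $t\le1$ by $(3/t)^n$ functions. By Dudley's entropy bound, $O(n/\varepsilon^2)$ observations therefore give both an $\varepsilon$-optimal decision and VSS to within $\varepsilon$.

Example A.3 in the Appendix shows that $\Omega(n/\varepsilon^2)$ observations are needed merely to separate $\mathrm{VSS}=0$ from $\mathrm{VSS}\ge\varepsilon$. The difficulty there comes from multiple dual optima or, in a variant, from many binding constraints. We now show that these are the only obstacles when $k=0$.

We work in the affine hull of $X$. Let $K$ be the normal cone of $X$ at $\bar x$ within this hull, and let $r$ be its dimension. Let $g(\xi)$ be a subgradient of $\phi(\cdot,\xi)$ at $\bar x$, and let $\mu=\mathbf Eg$. By John's theorem, we may choose coordinates so that

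$$|g|\le1,\qquad |x-\bar x|^2\le n,\qquad |g\cdot(x-\bar x)|\le1\qquad(x\in X).\tag{3}$$

Take three batches of $N$ observations. The first batch defines

$$H=I+\sum_{i=1}^Ng_ig_i^T,\qquad \langle u,v\rangle=u^TH^{-1}v .$$

This is a matrix form of the flattening of Diakonikolas and Kane [7]. Distances and projections in this section refer to $\langle\cdot,\cdot\rangle$. Let $\delta=\operatorname{dist}(\mu,-K)$, and let $\Pi$ project onto the span of $K$. With $\mu'$ and $\mu''$ the means of $g$ in the other two batches, we estimate $\delta^2$ by

$$D=\langle(I-\Pi)\mu',(I-\Pi)\mu''\rangle+\operatorname{dist}(\Pi\mu',-K)^2 .$$

The first term is an average over pairs of scenarios, as in [4]. We define the *pairs bound* by

$$\mathrm{PB}=\sqrt{2(n+N)(D+t)^+},\qquad t=6\cdot10^4\,\frac{\sqrt{(r+1)\min(N,n)}}{N^2}.\tag{4}$$

**Lemma 3.1.** $\mathrm{VSS}\le\delta\sqrt{n+N}$. *If $\phi(\cdot,\xi)$ is almost surely differentiable at $\bar x$ and $\mathrm{VSS}=0$, then $\delta=0$.*

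**Proof.** For $x\in X$ and $\nu\in K$, convexity gives $-\mathbf E\Delta(x,\xi)\le-(\mu+\nu)\cdot(x-\bar x)$. By (3), $(x-\bar x)^TH(x-\bar x)\le n+N$, and the Cauchy–Schwarz inequality proves the first claim. Under differentiability, $\mu$ is the gradient of the expected cost, so the optimality of $\bar x$ gives $\mu\in-K$. ∎

**Lemma 3.2.** *With probability at least 0.9, $|D-\delta^2|\le\delta^2/2+t$.*

**Proof.** For two further independent copies $g,g'$, let $\sigma^2=\mathbf E[\langle g,g'\rangle^2\mid H]$. Then $\sigma$ is the Frobenius norm of the second moment operator of $g$ in the inner product $\langle\cdot,\cdot\rangle$.

To bound $\sigma$, append $g,g'$ to the first batch and form

$$M_{ij}=g_i^T(H+gg^T+g'g'^T)^{-1}g_j,\qquad i,j\le N+2 .$$

This matrix has eigenvalues in $[0,1]$ and rank at most $\min(N+2,n)$. Its off-diagonal entries are identically distributed, so each has second moment at most $\min(N+2,n)/((N+2)(N+1))$.

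Let $G$ be the Gram matrix of $g,g'$ in $\langle\cdot,\cdot\rangle$. By the Woodbury identity, the last $2\times2$ block of $M$ is $I-(I+G)^{-1}$. Its off-diagonal entry is $\langle g,g'\rangle/\det(I+G)$, and $\det(I+G)\le4$ by (3). Hence $\mathbf E\sigma^2\le16\min(N,n)/N^2$. With probability at least 0.95, we therefore have $\sigma\le18\sqrt{\min(N,n)}/N$.

Now condition on $H$ and put $\zeta=\sigma\sqrt{r+1}/N$. The first term of $D$ is unbiased for the squared length of $(I-\Pi)\mu$, with variance at most $2\delta^2\sigma/N+\sigma^2/N^2$. The squared length of $\Pi(\mu'-\mu)$ has mean at most $\sigma\sqrt r/N$, and distance to a cone is 1-Lipschitz. It follows that

$$\mathbf E\big[|D-\delta^2|\ \big|\ H\big]\le4\delta\sqrt\zeta+2\zeta .$$

With probability at least 0.95, the error is thus at most $80\delta\sqrt\zeta+40\zeta\le\delta^2/2+3240\zeta$. ∎

**Theorem 3.3.** *Under Assumption 2.1 with $k=0$, $\mathrm{VSS}\le\mathrm{PB}$ with probability at least 0.9. Suppose also that $\phi(\cdot,\xi)$ is almost surely differentiable at $\bar x$, and that*

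$$N\ge C\left(\frac{(r+1)^{1/3}n^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt{(r+1)n}}{\varepsilon^2}\right).\tag{5}$$

*Then accepting when $\mathrm{PB}<\varepsilon$ separates $\mathrm{VSS}=0$ from $\mathrm{VSS}\ge\varepsilon$. For $r=0$, the order of (5) is optimal among all tests.*

**Proof.** On the event of Lemma 3.2, $\delta^2\le2(D+t)$, so $\mathrm{VSS}\le\mathrm{PB}$. If $\delta=0$, then on the same event

$$\mathrm{PB}^2\le4(n+N)t\le C\sqrt{r+1}\,\max\big(nN^{-3/2},\sqrt n/N\big).$$

This is below $\varepsilon^2$ under (5). Optimality follows from Example A.2. ∎

For (1), differentiability holds whenever $\xi$ has a density, and the bound requires one second period solution per observation.

## 4. Checks on the value of the stochastic solution

Suppose now that a model $P_0$, with expectation $\mathbf E_0$, has been solved and gives an optimal decision $x^0$. We say that the model is *off by $\varepsilon$* if

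$$|\mathrm{VSS}(P)-\mathrm{VSS}(P_0)|\ge\varepsilon$$

or if, under $P$, the decision $x^0$ costs at least $\varepsilon$ more than the optimum. Both values refer to the same $\bar x$.

For a linear space $\mathcal H$ of bounded functions on $\Xi$, we call $P$ *$\varepsilon$-far on $\mathcal H$* if $\mathbf Ef-\mathbf E_0f\ge\varepsilon$ for some $f\in\mathcal H$ with $|f|\le1$.

The first step replaces the nonlinear costs by a few linear spaces. It adapts the optimality certificates of Baes, Oertel and Weismantel [1].

**Lemma 4.1.** *The model determines at most $2^k$ spaces, each of dimension at most $n+2$, such that $P$ is $\varepsilon/4$-far on one of them whenever the model is off by $\varepsilon$.*

**Proof.** Write $v_0=\mathrm{VSS}(P_0)$. For each $z\in\mathbf Z^k$ with a nonempty slice $X_z$ of $X$, let $x^z$ minimize $\mathbf E_0\Delta$ on $X_z$. Every subgradient of $\mathbf E_0\Delta$ is the expectation of a selection of subgradients [16]. We can thus choose $g^z(\xi)\in\partial\phi(x^z,\xi)$ so that the cut

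$$\ell_z(x,\xi)=\Delta(x^z,\xi)+g^z(\xi)\cdot(x-x^z)\le\Delta(x,\xi)$$

satisfies $\mathbf E_0\ell_z\ge-v_0$ on $X_z$. Any subgradient may be used on a $P_0$-null set. Note that $|\ell_z|\le2$ on $X$.

Project each set $\{x\in X:\mathbf E_0\ell_z(x,\xi)<-v_0\}$ onto its first $k$ components. These finitely many convex sets have no common integer point. By Doignon's theorem [8], some $2^k$ or fewer of them already have none. Retain the corresponding cuts. Every feasible $x$ then satisfies $\mathbf E_0\ell_z(x,\xi)\ge-v_0$ for some retained $z$.

For each retained $z$, take the span of $\Delta(x^0,\cdot)$ and all $\ell_z(x,\cdot)$. If $P$ is $\varepsilon/4$-far on none of these spaces, then

$$\mathbf E\Delta(x,\xi)>-v_0-\varepsilon/2\ \text{ for all feasible }x,\qquad \mathbf E\Delta(x^0,\xi)<-v_0+\varepsilon/4 .$$

Hence the model is not off by $\varepsilon$. ∎

It remains to test a single space. The difficulty is that $P$ may have covariances much larger than those of $P_0$.

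Let $\dim\mathcal H\le d$ and $1\le L\le d$. For a small absolute constant $\eta$, put

$$\tau=\frac d{\eta^4\varepsilon^2},\qquad N=\left\lceil\frac{\sqrt{dL}}{\eta^3\varepsilon^2}\right\rceil .$$

These satisfy

$$N/\tau\le2\eta,\qquad N^2\varepsilon^2/\tau\ge L/\eta^2,\qquad N\eta\varepsilon^2\ge L/\eta^2.\tag{6}$$

Let the vector $G(\xi)$ list a basis of $\mathcal H$. The coefficient vectors of the functions with $|f|\le1$ lie in a ball of some radius $\rho_0$. Set $h=(\mathbf E_0GG^T+\rho_0^{-2}I)^{-1/2}G$. Then $\mathbf E_0hh^T\preceq I$, and each such $f$ equals $u\cdot h$ with $|u|^2\le2$. Define

$$\psi=\min(|h|^2/\tau,1),\qquad \tilde h=h\,\mathbf 1\{|h|^2\le\tau\},\qquad a=\frac{\tilde h-\mathbf E_0\tilde h}{2\sqrt\tau},$$

and $\kappa(\xi,\xi')=a(\xi)\cdot a(\xi')$. We have

$$|a|\le1,\qquad \mathbf E_0a=0,\qquad \mathbf E_0aa^T\preceq I/(4\tau),\qquad \mathbf E_0\psi\le\eta^4\varepsilon^2.\tag{7}$$

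A *weight* is a function from $\Xi$ to $[0,1]$.

**Lemma 4.2.** *Suppose $P$ is $\varepsilon$-far on $\mathcal H$ and $\mathbf E\psi<\eta\varepsilon^2$. Then $\mathbf E|a|^2\le\eta\varepsilon^2$, and every weight $w$ with $\mathbf E(1-w)\le\varepsilon/8$ satisfies $|\mathbf E\,wa|^2\ge\varepsilon^2/(128\tau)$.*

**Proof.** The first claim follows from $|a|^2\le(\psi+\mathbf E_0\psi)/2$. Let $f=u\cdot h$ witness that $P$ is far. The event $|h|^2>\tau$ has probability at most $\eta\varepsilon^2$ under either distribution. Thus $2\sqrt\tau\,u\cdot a=u\cdot\tilde h-\mathbf E_0u\cdot\tilde h$ has $P$-mean at least $\varepsilon/2$. It is bounded by 2, so its product with $w$ has mean at least $\varepsilon/4$. Now use $|u|^2\le2$. ∎

**Lemma 4.3.** *Let $b(\xi)$ be a bounded vector and $w_0$ a weight. There is a weight $w\le w_0$ such that, $P$-almost surely, $N\,\mathbf E[wb]\cdot b(\xi)$ is at most 1 where $w>0$ and at least 1 where $w<w_0$.*

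**Proof.** Minimize the weakly continuous function $(N/2)|\mathbf E\,wb|^2-\mathbf Ew$ over the weakly compact set $0\le w\le w_0$ in $L^2(P)$. The claims are the first order conditions. ∎

The weights enter only the analysis. Applying Lemma 4.3 with $b=aa^T$ and $w_0=1$ gives a weight $w_1$ for which

$$q(\xi)\equiv N\,\mathbf E_{\xi'}[w_1(\xi')\kappa(\xi,\xi')^2]\quad\text{is }\le1\text{ where }w_1>0,\quad\text{and }\ge1\text{ where }w_1<1.\tag{8}$$

We also use the following fact. If $W$ has mean $q$ and is a sum of independent variables $W_i\in[0,1]$, then $\min(W,1)\ge1-\prod(1-W_i)$, so

$$\mathbf E\min(W,1)\ge1-e^{-q}\ge\min(q,1)/2.\tag{9}$$

**Lemma 4.4.** *A test with $O(\sqrt d/\varepsilon^2)$ observations separates the distributions with $|dP/dP_0-1|\le c\varepsilon$ from those that are $\varepsilon$-far on $\mathcal H$.*

**Proof.** Let $L=1$. Take two batches $(\xi_i)$ and $(\xi'_j)$ of size $N$, and form

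$$\Psi=\sum_j\psi(\xi'_j),\qquad U=\sum_{i,j}\kappa(\xi_i,\xi'_j),\qquad V=\sum_{i,j}\kappa(\xi_i,\xi'_j)^2 .$$

Reject if $\Psi\ge N\eta\varepsilon^2/2$, $U\ge1$ or $V\ge1/32$.

Suppose $|dP/dP_0-1|\le\eta^2\varepsilon$. By (7), $\mathbf E\psi\le2\eta^4\varepsilon^2$, $\mathbf Eaa^T\preceq I/\tau$ and $|\mathbf Ea|^2\le\eta^4\varepsilon^2/\tau$. Hence $\mathbf EV\le N^2d/\tau^2\le4\eta^2$, and

$$\mathbf EU^2\le\big(N\|\mathbf Eaa^T\|_F+N^2|\mathbf Ea|^2\big)^2\le9\eta^2 .$$

The probability of rejection is therefore $O(\eta^2)$.

Suppose that $P$ is far. If $\mathbf E\psi\ge\eta\varepsilon^2$, Chebyshev's inequality and (6) show that $\Psi$ causes rejection with probability at least 1/2. Otherwise put $\beta=\mathbf E\,w_1q$, $\gamma=\mathbf E(1-w_1)$ and $s=N(\beta+\gamma)$. There are two cases.

First let $s\ge1/8$. Set $W_1(\xi)=\sum_iw_1(\xi_i)\kappa(\xi_i,\xi)^2$ and $V'=\sum_j\min(W_1(\xi'_j),1)\le V$. By (8), $\min(q,1)=w_1q+1-w_1$, so (9) gives $\mathbf EV'\ge s/2$. Moreover,

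$$V'\le\sum_j(1-w_1(\xi'_j))+\sum_jw_1(\xi'_j)W_1(\xi'_j).$$

The two sums have means $N\gamma$ and $N\beta$. Their variances are at most $N\gamma$ and, by (8), $3N\beta$. Thus $\mathbf EV'^2\le81s^2$. The Paley–Zygmund inequality gives $V\ge s/4\ge1/32$ with probability at least $1/1296$.

Now let $s<1/8$. Retain each observation with probability $w_1$. With probability at least 3/4, all are retained. The part of $U$ formed from retained observations has mean $m_0=N^2|\mathbf E\,w_1a|^2$, which is at least $1/(128\eta^2)$ by Lemma 4.2 and (6). Since $\|N\,\mathbf E\,w_1aa^T\|_F^2=N\beta<1/8$, its variance is at most $m_0+1$. For small $\eta$, we get $U\ge1$ with probability at least 1/2.

Finally, repeat the test 3000 times, reject if any repetition rejects, and take $\eta$ small. ∎

To test $2^k$ spaces, we need a false rejection probability of order $2^{-k}$. Repeating Lemma 4.4 would multiply the sample by $k$. The next lemma pays only $\sqrt k$. For the space of all functions on $d$ points, a bound of this form is due to [6]. The sample splitting follows [19]. We add an average over subsets, which allows the analysis to discard harmful observations at the price of a factor 2 for each.

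**Lemma 4.5.** *For any $L\ge1$, a test with $O((\sqrt{dL}+L)/\varepsilon^2)$ observations rejects $P_0$ with probability at most $e^{-L}$, and rejects every $P$ that is $\varepsilon$-far on $\mathcal H$ with probability at least 0.9.*

**Proof.** Replacing $d$ by $d+L$, we may assume $L\le d$. It is enough to construct $\mathcal E\ge0$ with $\mathbf E_0\mathcal E=1$ such that $\mathcal E\ge e^L$ with probability at least $c$ under each far $P$. Markov's inequality and a constant number of repetitions, with $L$ increased by a constant, then give the lemma.

*The statistic.* Take a first batch $\xi_1,\dots,\xi_{2N}$ and a second batch $\xi'_1,\dots,\xi'_N$. For $S\subset\{1,\dots,2N\}$, define functions of $\xi$ by

$$Z=\sum_{i\in S}\kappa(\xi_i,\xi),\qquad W=\sum_{i=1}^{2N}\kappa(\xi_i,\xi)^2,\qquad R=\min(Z^2+W,1),$$

$$Y_S=\max(-2,\min(Z,2))+61R .$$

Note that $Y_S^2\le10^4R$. Put $p=300^{-2}$ and $\lambda=8+32/p$. For a bounded function $Y$, let $e(Y)=\prod_j\big(e^{\lambda Y(\xi'_j)}/\mathbf E_0e^{\lambda Y}\big)$. Our statistic is

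$$\mathcal E=\tfrac12\,e(\psi)+\tfrac12\,4^{-N}\sum_Se(Y_S).$$

Conditioning on the first batch shows that $\mathbf E_0\mathcal E=1$.

Let $P$ be far. If $\mathbf E\psi\ge\eta\varepsilon^2$, then $\sum_j\psi(\xi'_j)\ge N\mathbf E\psi/2$ with probability at least 1/2. For small $\eta$, (7) gives $\ln\mathbf E_0e^{\lambda\psi}\le e^\lambda\eta^4\varepsilon^2\le\mathbf E\psi$. By (6), $\mathcal E\ge e^L$ on this event. We may therefore assume that Lemma 4.2 applies.

*Discarding observations.* Apply Lemma 4.3 with $b=a$ and $w_0=w_1$. We obtain $w\le w_1$ such that $m(\xi)=N\,\mathbf E[wa]\cdot a(\xi)$ is at most 1 where $w>0$ and at least 1 where $w<w_1$. Set

$$\alpha=\mathbf E\,wm=N|\mathbf E\,wa|^2,\qquad \beta=\mathbf E\,wq,\qquad \gamma=\mathbf E(1-w),\qquad \Gamma=\alpha+\beta+\gamma .$$

Either $\gamma>\varepsilon/8$, or Lemma 4.2 bounds $\alpha$ from below. In both cases (6) gives

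$$\Gamma\ge N\varepsilon^2/(128\tau),\qquad N\Gamma\ge L/(128\eta^2).\tag{10}$$

Retain each $\xi_i$ with probability $w(\xi_i)$, and let $B$ be the number discarded, so that $\mathbf EB\le2N\Gamma$. Let $S$ be a uniformly random subset of the retained indices. For fixed $\xi$, the variable $Z$ has mean $m(\xi)$ and variance at most $q(\xi)$. Also $W_1=\frac12\sum_iw_1(\xi_i)\kappa(\xi_i,\xi)^2\le W$ has mean $q(\xi)$.

*The mean of $Y_S$ under $P$.* Write $\mathbf E_\xi$ for the mean over $\xi\sim P$ with the first batch and $S$ fixed, and let $\rho=\mathbf E_\xi R$. Then $\mathbf E_\xi Y_S\ge A+\rho$, where

$$A=\mathbf E_\xi\big[wZ-w(Z-2)^+-2(1-w)+60(1-w)R+60\,w\min(W_1,1)\big].$$

We average over the first batch and $S$ for fixed $\xi$.

- Where $w>0$, we have $m\le1$ and $q\le1$. Hence $(Z-2)^+\le(Z-m)^2/4$ has mean at most $q/4$. By (9), $\min(W_1,1)$ has mean at least $q/2$.
- Where $w_1<1$, we have $q\ge1$, so $R$ has mean at least 1/2 by (9).
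- Where $w<w_1$, we have $m\ge1$ and $q\le1$. By Cantelli's inequality, $Z\ge1/2$ with probability at least 1/5, so $R$ has mean at least 1/20.

Consequently $\mathbf EA\ge\alpha-\beta/4-2\gamma+3\gamma+30\beta\ge\Gamma$.

On the other side, $A\le\mathbf E_\xi wZ+60\gamma+60\,\mathbf E_\xi wW_1$. The variable $\mathbf E_\xi wZ=N^{-1}\sum_{i\in S}m(\xi_i)$ has mean $\alpha$ and variance at most

$$N^{-1}\mathbf E\,wm^2\le\alpha\,\|\mathbf E\,waa^T\|_F\le\alpha\sqrt{\beta/N}\le\Gamma^2 .$$

The variable $\mathbf E_\xi wW_1$ has mean $\beta$. By (8), it is a sum of independent terms in $[0,1/N]$, so its variance is at most $\beta/N\le\Gamma^2$. Thus $\mathbf E(A^+)^2\le(150\Gamma)^2$. Together with $\mathbf EA\ge\Gamma$, the Cauchy–Schwarz inequality gives

$$\mathbf P\{A\ge\Gamma/2\}\ge p.\tag{11}$$

*The mean of $Y_S$ under $P_0$.* With the first batch and $S$ fixed, let $\nu=\mathbf E_0(Z^2+W)$. Since $\mathbf E_0Z=0$, we have $\mathbf E_0Y_S\le62\nu$ and $\mathbf E_0Y_S^2\le10^4\nu$. As $|Y_S|\le63$, it follows that $\ln\mathbf E_0e^{\lambda Y_S}\le C_\lambda\nu$, where $C_\lambda$ depends only on $\lambda$. By (7),

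$$\nu\le\tau^{-1}\Big(\Big|\sum_{i\in S}a(\xi_i)\Big|^2+\sum_{i=1}^{2N}|a(\xi_i)|^2\Big).$$

Lemma 4.2, (6) and (10) now give $\mathbf E\nu\le(N/\tau)(\alpha+3\eta\varepsilon^2)\le400\eta\Gamma$.

*Conclusion.* By (11) and Markov's inequality, with probability at least $p/2$ we have

$$A\ge\Gamma/2,\qquad \nu\le1600\eta\Gamma/p,\qquad B\le8N\Gamma/p .$$

Given these, $\sum_jY_S(\xi'_j)$ has mean at least $N(\Gamma/2+\rho)$ and variance at most $10^4N\rho$. It falls below $N\Gamma/4$ with probability at most $10^4/(N\Gamma)\le1/2$. For small $\eta$, we therefore have, with probability at least $p/4$,

$$\ln\big(2^{-B}e(Y_S)\big)\ge N\Gamma\big(\lambda/4-1600\eta C_\lambda/p-8/p\big)\ge N\Gamma .$$

With probability at least $p/8$ over the observations and the retained set, this inequality holds for at least a fraction $p/8$ of the $2^{2N-B}$ subsets of that set. Then $\mathcal E\ge(p/16)e^{N\Gamma}$, which exceeds $e^L$ by (10). ∎

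These lemmas give the main result.

**Theorem 4.6.** *Under Assumption 2.1, for every model $P_0$ there is a test with*

$$O\big(\sqrt{(k+1)n}\,/\varepsilon^2\big)$$

*observations that separates $P_0$ from all $P$ for which the model is off by $\varepsilon$. For $k=0$, it also accepts, with probability at least 0.9, every $P$ with $|dP/dP_0-1|\le c\varepsilon$.*

*For every $n\ge1$ and $0\le k\le n$, there are a program (1) and a model for which $\Omega(\sqrt{(k+1)n}/\varepsilon^2)$ observations are necessary.*

**Proof.** Apply Lemma 4.5 with $L=k+3$ and accuracy $\varepsilon/4$ to each space of Lemma 4.1, using the same observations. Reject if any of these tests rejects. Under $P_0$, this has probability at most $2^ke^{-k-3}<0.1$. Since $k\le n$, the sample has the stated size. For $k=0$ there is one space, and we use Lemma 4.4. The lower bound is Example A.1. ∎

For $k=0$, once the model has been solved and its moments computed, the test needs only two second period solutions per observation and sums over pairs. For $k>0$, we make no claim about running time.

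The test may reject a wrong model that happens to give the right VSS. Example A.3 shows that this cannot be avoided with fewer than order $n/\varepsilon^2$ observations.

The same idea applies to $T\ge2$ stages with continuous variables. Before each stage $t\ge2$, an outcome $\xi_t$ from a finite set is observed. Let $\omega_t=(\xi_2,\dots,\xi_t)$. The cost $c_t(x_{t-1},x_t,\omega_t)$ is closed, proper and convex in the decisions, and it is $+\infty$ unless $x_t$ lies in a compact convex set $X_t\subset\mathbf R^n$. There is no $x_0$. The model gives a conditional distribution after every history. Its cost-to-go functions are $Q_{T+1}=0$ and

$$Q_t(x,\omega_t)=\operatorname*{Min}_{x'}\big\{c_t(x,x',\omega_t)+\mathbf E_0[Q_{t+1}(x',\omega_{t+1})\mid\omega_t]\big\}.\tag{12}$$

We assume that $Q_1$ is finite and that, for $t<T$, the set $X_t$ and the functions $Q_{t+1}(\cdot,\omega_{t+1})$ satisfy Assumption 2.1. Let $x^0$ be a policy that attains (12) after every history.

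A *draw* from the true process is either a new path or a new one-step continuation of an observed history.

**Lemma 4.7.** *The model determines vectors $g_t(\omega_{t+1})$ of dual norm at most 1 with the following property. If $D_t$ is the dual norm of $\mathbf E[g_t\mid\omega_t]-\mathbf E_0[g_t\mid\omega_t]$, then the expected cost of $x^0$ under $P$ exceeds the optimum by at most $\sum_{t<T}\mathbf ED_t$.*

**Proof.** We choose $g_t\in\partial Q_{t+1}(x^0_t,\omega_{t+1})$ forward in time. Given $g_{t-1}$, the vector $(g_{t-1},0)$ is a subgradient of the expression in braces in (12) at $(x^0_{t-1},x^0_t)$. The last term of that expression is continuous at $x^0_t$. The sum rule therefore yields $g_t$ such that, for all $x_{t-1},x_t$,

$$c_t(x_{t-1},x_t,\omega_t)-c_t(x^0_{t-1},x^0_t,\omega_t)\ge g_{t-1}\cdot(x_{t-1}-x^0_{t-1})-\mathbf E_0[g_t\mid\omega_t]\cdot(x_t-x^0_t).$$

Here $g_T=0$, and the first term on the right is absent for $t=1$. Sum over $t$ along any feasible policy and take expectations under $P$. The claim follows because $x_t-x^0_t$ is determined by $\omega_t$ and has norm at most 1. ∎

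**Theorem 4.8.** *Under these assumptions, there is a test using $O(\sqrt n/\varepsilon^2)$ draws, whatever the value of $T$, with the following properties.*

- *It accepts with probability at least 0.9 if every true conditional probability lies between $1-c\varepsilon$ and $1+c\varepsilon$ times that of the model.*
- *It rejects with probability at least 0.9 if the expected cost of $x^0$ under $P$ exceeds the optimum by at least $(T-1)\varepsilon$.*

*If $P$ is stagewise independent, ordinary sample paths suffice.*

**Proof.** We use Levin's device of spreading effort over scales [9]. Let $D$ be $D_t$ at a uniformly chosen $t<T$ and a history drawn from $P$. Then $0\le D\le2$, and in the second case $\mathbf ED\ge\varepsilon$. We have

$$\mathbf ED\le\varepsilon/2+\sum_{j\ge0}2^j\varepsilon\,\mathbf P\{D\ge2^{j-1}\varepsilon\}.$$

In the second case, some $j$ with $2^j\varepsilon\le4$ must therefore satisfy $\mathbf P\{D\ge2^{j-1}\varepsilon\}\ge2^{-3j/2}/8$.

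For each $j\ge0$ with $2^j\varepsilon\le4$, draw $\lceil40\cdot2^{3j/2}\rceil$ stages and histories. At each, apply Lemma 4.4 with accuracy $2^{j-2}\varepsilon$ to the span of the components of $g_t$, regarded as functions of the next outcome. Take the majority of $O(j+1)$ repetitions, so that both error probabilities are at most $e^{-2j-8}$. Reject if any history is rejected.

In the first case, the probability of rejection is at most $\sum_j41\cdot2^{3j/2}e^{-2j-8}<0.1$. In the second, it is at least $(1-e^{-5})(1-e^{-8})>0.9$. The number of draws is

$$O\Big(\sum_j2^{3j/2}(j+1)\sqrt n\,/(4^j\varepsilon^2)\Big)=O(\sqrt n/\varepsilon^2).$$

Under stagewise independence, each continuation can be read from a new path. ∎

If $x^0$ is within $(T-1)\varepsilon$ of the optimum, the multistage VSS is, to that accuracy, the difference between the expected costs of two known policies.

## 5. Summary

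For convex Lipschitz costs, the number of observations needed to learn about the value of the stochastic solution depends on what is known beforehand. Without a model, testing whether the value is zero is in general as expensive as solving the program. For continuous variables, a differentiable cost and an interior expected value solution, the exponent of $n$ falls to $2/3$ at fixed accuracy. With a model to check, it falls to $1/2$ without differentiability or interiority, and the saving extends to multistage programs with conditional sampling. With $k$ integer variables, the exact order for two stages is $\sqrt{(k+1)n}/\varepsilon^2$.

The constants have not been optimized. We leave open the best dependence on $r$ in (5), and whether the mixed-integer test can tolerate small errors in the model.

## Appendix A

The examples use first period variables $u\in[-1,1]^p$ and $y\in\{-1,1\}^{p'}$, where the $y_j$ are affine images of binary variables. The cost is

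$$\phi(u,y,\xi)=\sum_{i\le p}\ \sum_{j\le p'}\ \sum_{\sigma=\pm1}\big(|u_i-\sigma y_j|+\xi_{ij\sigma}\big)^+.\tag{A.1}$$

This has the form (1), with complete recourse. In each scenario one *active* component is nonnegative and all others equal $-3$. When $(i,j,\sigma)$ is active, a feasible decision costs $\xi_{ij\sigma}+1-\sigma u_iy_j$. After costs are divided by 4, Assumption 2.1 holds for a multiple of the maximum norm in $(u,y)$. We omit this factor.

We specify only the law of the active triple. Each triple will have probability in $(0,2/3]$. The active component is 0, except that with arbitrarily small probability it takes a larger value, chosen so that every component has mean $-1$. This does not affect $\Delta$, and its effect on the law of a sample can be made negligible.

The expected value problem then minimizes $p'\sum_i|u_i|$, so all its solutions have $u=0$. Below, $\delta\le1/3$ is a suitable constant multiple of $\varepsilon$.

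**Example A.1.** *Checking a model.* For $k\ge2$, let $p'=\lfloor k/2\rfloor$ and $p=n-p'$, and require $k-p'$ of the $u_i$ to be integers. For $k\le1$, fix $y=1$, so that $p'=1$, and let $p=n$, with $k$ of the $u_i$ integer. In both cases $pp'\ge(k+1)n/8$.

Let $P_0$ make the triple uniform, so that $\mathrm{VSS}(P_0)=0$. For sign vectors $z,z'$, give the triple probability $(1+\delta\sigma z_iz'_j)/(2pp')$. Then $\mathrm{VSS}=\delta$, attained at $(u,y)=(z,z')$. When $y$ is fixed, it is attained at $u=z'_1z$.

Mix the laws of $N$ observations over uniform $z,z'$. With $\tilde z,\tilde z'$ independent copies, the likelihood ratio of the mixture to $P_0^N$ has second moment

$$\mathbf E\Big(1+\delta^2\,\frac{z\cdot\tilde z}{p}\,\frac{z'\cdot\tilde z'}{p'}\Big)^N\le\mathbf E\exp\frac{N^2\delta^4(z'\cdot\tilde z')^2}{2pp'^2}\le\Big(1-\frac{N^2\delta^4}{pp'}\Big)^{-1/2}.$$

For $N\le\sqrt{pp'}/(2\delta^2)$, the total variation distance is below 0.2, and separation is impossible.

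**Example A.2.** *Testing in the differentiable case.* Fix $y=1$ and $p=n$. The cost is affine near the interior point $\bar x=0$.

Given distributions $\pi_+$ and $\pi_-$ on $n$ points, choose $\sigma$ uniformly, and then choose $i$ from the equal mixture of $\pi_\sigma$ and the uniform distribution. We obtain $\mathrm{VSS}=\|\pi_+-\pi_-\|_1/4$. By [3], separating $\pi_+=\pi_-$ from $\|\pi_+-\pi_-\|_1\ge\delta$ requires $\Omega(n^{2/3}/\delta^{4/3}+\sqrt n/\delta^2)$ observations for $n\ge2$. Example A.1 covers $n=1$.

This example also shows the cost of sampled group bounds. Let $(i,\sigma)$ be uniform, so that $\mathrm{VSS}=0$. In a sample of size $l$, let $S_i$ be the sum of the signs with index $i$. Then $\mathbf ES_i^2=l/n$ and $\mathbf ES_i^4\le l/n+3(l/n)^2$. By Hölder's inequality, the sampled program reports an expected gain of

$$l^{-1}\sum_i\mathbf E|S_i|\ge(1+3l/n)^{-1/2}.$$

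**Example A.3.** *Testing in general.* For bounded $n$, the bound $\Omega(n/\varepsilon^2)$ follows from Example A.1, so let $n$ be large. Fix $y=1$, let $b=\lceil25\ln n\rceil$, and let $p\in[n/4,n/2]$ be a multiple of $b$. The other variables play no role.

By the Gilbert–Varshamov bound, there is a binary linear code of length $b$ and minimum distance at least $b/200$ whose dual code has at most $2^{b/16}$ words. Write this dual code as $\mathcal C\subset\{-1,1\}^b$. Split $u$ into blocks $u_J$ of length $b$, and add $\delta R(u)$ to (A.1), where

$$R(u)=p^{-1}\sum_J\max_{v\in\mathcal C}v\cdot u_J\ge0 .$$

The recourse program has $O(n^3)$ rows and columns, and the remarks following (A.1) still apply.

Let $P_z$ give $(i,\sigma)$ probability $(1+\delta\sigma z_i)/(2p)$. Then $\mathbf E\Delta=\delta(R(u)-z\cdot u/p)$. If every block of $z$ lies in $\mathcal C$, we have $\mathrm{VSS}=0$, as we do for the uniform model. If $z$ is uniform on $\{-1,1\}^p$, Hoeffding's inequality gives $R(z)\le1/2$ with probability at least $1-n2^{b/16}e^{-b/8}\ge1-1/n$. In that event $\mathrm{VSS}\ge\delta/2$.

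A test with $N$ observations can be run on a Poisson sample of mean $M=100N$, with additional error below 0.02. Given $z$, the pairs of counts for different $i$ are independent, with laws $F_{z_i}$. Write $F_\pm=(1\pm t)F$, where $F=(F_++F_-)/2$. The formula for the Hellinger distance between Poisson laws gives

$$\theta\equiv\mathbf E_Ft^2\le\sum\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\le2M\delta^2/p .$$

Compare the mixture in which the blocks of $z$ are independent and uniform on $\mathcal C$ with the mixture over uniform $z$. For one block, the likelihood ratio is $\sum_S\prod_{i\in S}t_i$, where $S$ runs over the supports of the words of the original code. These products are orthogonal. The full likelihood ratio therefore has second moment at most $(1+2^b\theta^{b/200})^n$. This tends to 1 if $\theta\le4^{-200}$, so separation requires $N=\Omega(n/\delta^2)$.

Making the block maxima, divided by $b$, into first period variables gives the same bound with a cost that is affine near $\bar x$. Many constraints then bind at $\bar x$.

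Finally, remove $R$ and let $z$ be uniform. The posterior mean of $z_i$ is $t_i$, so any decision based on the sample gains at most $\delta\sqrt\theta$ on average, while the optimum gains $\delta$. Solving the program therefore requires $\Omega(n/\delta^2)$ observations even in the setting of Example A.2.
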